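# Adaptive Compressive PCA: The Optimal Sample Complexity when Each Data Vector is Measured Only a Few Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive PCA, each $n$-dimensional data vector is seen only through $m$ linear measurements, and one wants the $r$-dimensional principal subspace to accuracy $\epsilon$. When $m<r$, no single vector can be reconstructed. The known guarantees then need a number of vectors that is polynomial in $1/\epsilon$ and in the condition number $f$, even for exactly low-rank data. We determine how much is gained by choosing the measurements adaptively. For Gaussian data of rank $r$, with $8\le r\le n/2$ and $m\le r/4$, the best non-adaptive scheme needs $\Theta(nr^2f^2/(m^2\epsilon^2))$ vectors, while the best adaptive one needs $\Theta((nr^2/m^2)\log(f/\epsilon))$. We also obtain the optimal rate in noise, and the optimal cost of estimating a covariance matrix in relative error. The algorithm treats compression as data-dependent noise and suppresses one eigenvalue cluster at a time. The lower bound, which holds for all adaptive schemes, uses Hardy's inequality to limit the growth of the posterior Fisher information.

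## 1 Introduction

Many sensors record only a few linear combinations of each data vector. An antenna array with few receiver chains is one example. If the combinations vary over time, the principal subspace can still be learned. This is well understood for random measurements [2, 3, 4, 5, 6].

Such a sensor can usually be steered, so it is natural to ask what *adaptive* measurements achieve. The adaptive guarantees that we know of either take more than $r$ measurements from the vectors [7, 8] or estimate only the top eigenvector [9]. To our knowledge, the optimal adaptive sample complexity was unknown for general $r$. In particular, it was not known whether polynomial dependence on $f$ and $1/\epsilon$ can be avoided when $m<r$.

**Contributions.** Let $\nu\le1/2$ bound the ratio of the $(r+1)$-th eigenvalue to the $r$-th. We prove upper and lower bounds of the following orders.

| Task | Non-adaptive | Adaptive |
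|---|---|---|
| PCA, $m\le r/4$ | $\dfrac{n(rf+n\nu)^2}{m^2\epsilon^2}$ | $\dfrac{nr^2}{m^2}\log\dfrac f\epsilon+\dfrac{n^2r\nu}{m^2\epsilon^2}$ |
| Covariance in relative error, $m\le n/8$ | $\dfrac{n^3f^2}{m^2\epsilon^2}$ | $\dfrac{n^3}{m^2}\Big(\log f+\dfrac1{\epsilon^2}\Big)$ |

The bounds match up to absolute constants, with one exception. If both $n\nu>r$ and $\epsilon^{-2}<\log(n/r)$, the adaptive PCA bounds differ by a factor of at most $\log(n/r)$. All the algorithms are efficient and allow $m=1$.

Our approach comes from Vaswani and Guo [1]. They studied PCA when the noise is a linear function of the data. Their bound for the usual eigenvalue decomposition (EVD) grows as $f^2$, and they reduced this by estimating one cluster of eigenvalues at a time, each from a fresh batch. Compression creates noise of this kind. Moreover, an adaptive sensor can suppress a cluster *before* the noise is created.

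The particular rescaling step that we use is close to the private preconditioner of [10], and related peeling appears in adaptive quantum tomography [11]. For weak signals we also use the noisy power method [12]. Bounding the Fisher information of an adaptive experiment is a standard route to lower bounds [13, 14]. The step that we believe to be new is Lemma 7.3, which bounds the information in the next measurement by the information already collected.

**Notation.** A prime denotes transpose and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants, which we have not optimized. A *basis matrix* has orthonormal columns. For basis matrices of equal size, $\mathrm{SE}(\hat P,P):=\|(I-\hat P\hat P')P\|$. This is a metric on their ranges. We write $\Sigma_\theta:=\Sigma+\theta I$ and $s:=\max(r,m)$.

### 1.1 Compressive PCA: Problem Definition

The data vectors $\ell_t\in\mathbb R^n$, $n\ge4$, are iid $\mathcal N(0,\Sigma)$. At time $t$ a scheme picks $A_t\in\mathbb R^{n\times m}$, with $m\le n$, and observes only
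$$y_t=A_t'\ell_t .$$
An *adaptive* scheme picks $A_t$ using $y_1,\dots,y_{t-1}$ and a random seed. A *non-adaptive* scheme uses only the seed.

**Assumption 1.1.** For known $r\le n/2$, $f\ge3$ and $0\le\nu\le1/2$, the eigenvalues of $\Sigma$ satisfy
$$f\ge\lambda_1\ge\dots\ge\lambda_r\ge1,\qquad\lambda_{r+1}\le\nu .$$

Write $\Sigma=P\Lambda P'+P_\perp\Lambda_\perp P_\perp'$, where $P$ holds the top $r$ eigenvectors. Let $N_{\rm ad}$ be the least number of data vectors with which some adaptive scheme achieves $\mathrm{SE}(\hat P,P)\le\epsilon$, with probability (w.p.) at least $2/3$, for every such $\Sigma$. Define $N_{\rm non}$ in the same way for non-adaptive schemes.

Throughout, $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. For the upper bounds we also assume $\log(f/\epsilon)\le e^n$, which is used only in union bounds. We call the problem *heavily compressed* if $r\ge8$ and $m\le r/4$.

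### 1.2 Compression as data-dependent noise

Fix a filter $\Psi\in\mathbb R^{d\times n}$. Put $z_t=\Psi\ell_t$ and $D=\Psi\Sigma\Psi'$. Take $A_t=\Psi'\Phi_t$, where $\Phi_t\in\mathbb R^{d\times m}$ has iid standard Gaussian entries. Then
$$\tfrac1m\Phi_ty_t=z_t+M_tz_t,\qquad M_t=\tfrac1m\Phi_t\Phi_t'-I .$$
This has the form of the model in [1]. The theorems of [1] do not apply, because the noise $M_tz_t$ is larger than $z_t$. Its power in each direction is about $\operatorname{tr}(D)/m$. Thus, without a filter, the strong components hide the weak ones. Attenuating the strong components in $\Psi$ also attenuates the noise that they cause.

## 2 Simple EVD

All our schemes use one subroutine. Given $\Psi$ with $d\le2n$ rows, $\tau\ge m$ and $0<\eta\le1$, it measures
$$\alpha=\lceil C(\tau/m)^2\,n/\eta^2\rceil\tag{1}$$
fresh vectors as in Sec. 1.2, and returns
$$\mathrm{Est}(\Psi,\tau,\eta):=\frac1\alpha\sum_{t=1}^{\alpha}\mathbf 1\Big\{\|y_t\|^2\le\frac{C_1m\tau}{\eta}\Big\}\,\frac{\Phi_ty_ty_t'\Phi_t'-\|y_t\|^2I}{m(m+1)} .$$
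This is a truncated version of the debiased estimator of [4].

**Lemma 2.1.** For any constant $C_*$, the constants $C_1$ and $C$ can be chosen so that the following holds. Let $D\preceq I$, $\operatorname{tr}D\le\tau$ and $\hat D=\mathrm{Est}(\Psi,\tau,\eta)$.

1. For all $u,v$, we have $|u'(\mathbb E\hat D-D)v|\le\frac\eta2\sqrt{u'Du\cdot v'Dv}$.
2. Let $1\le k\le2n$, and let $U,V$ be fixed basis matrices with at most $k$ columns each. Then, w.p. at least $1-e^{-C_*k}$,
$$\|U'(\hat D-\mathbb E\hat D)V\|\le\tfrac\eta2\sqrt{k/(2n)} .$$

In particular, $\|\hat D-D\|\le\eta$ w.p. at least $1-e^{-C_*n}$.

*Proof:* See Sec. 8.

Simple EVD calls $\mathrm{Est}$ once, with $\Psi$ a multiple of $I$, and returns the top $r$ eigenvectors. Under heavy compression, no non-adaptive design does better.

**Theorem 2.2 (non-adaptive result).** Simple EVD gives
$$N_{\rm non}\le C\,\frac{n(sf+n\nu)^2}{m^2\epsilon^2}.$$
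If the problem is heavily compressed, then also $N_{\rm non}\ge c\,n(rf+n\nu)^2/(m^2\epsilon^2)$.

*Proof:* See Secs. 6.1 and 7.4.

## 3 Cluster-Sensing

### 3.1 Cluster-sensing algorithm

The algorithm keeps an upper bound $R_k$ on $\Sigma_\theta$ and senses through the filter $R_k^{-1/2}$. Each round finds the top eigenvalue cluster of the filtered data. It then attenuates that cluster and amplifies the other directions. Since the cluster is never projected out completely, no gap between clusters is needed.

**Algorithm 1 (Cluster-sensing).** Parameters: $\theta>0$, $R_0$, $\kappa\ge2$, $\tau\ge m$, $0<\eta\le1$.

For $k=1,\dots,\vartheta:=\lceil4\log\kappa\rceil$:

1. Compute $\hat D_k=\mathrm{Est}(R_{k-1}^{-1/2},\tau,1/16)+\theta R_{k-1}^{-1}$.
2. Let $\hat G_k$ hold the eigenvectors of $\hat D_k$ with eigenvalues above $7/16$.
3. Set $R_k=R_{k-1}^{1/2}\big(\hat G_k\hat G_k'+\tfrac12I\big)R_{k-1}^{1/2}$.

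Output $R=R_\vartheta$ and $\hat\Sigma=R^{1/2}\,\mathrm{Est}(R^{-1/2},\tau,\eta/9)\,R^{1/2}$.

### 3.2 Main results

**Theorem 3.1 (cluster-sensing result).** Let $\Sigma$ be any covariance matrix of dimension at most $n$. Suppose that $\Sigma_\theta\preceq R_0\preceq\kappa\Sigma_\theta$ and $\operatorname{tr}(\Sigma_\theta^{-1}\Sigma)\le\tau$. Algorithm 1 uses at most $C(\tau/m)^2n(\log\kappa+\eta^{-2})$ vectors. With probability at least $1-(\vartheta+1)e^{-C_*n}$, its outputs satisfy $\Sigma_\theta\preceq R\preceq9\Sigma_\theta$ and
$$-\eta\Sigma_\theta\preceq\hat\Sigma-\Sigma\preceq\eta\Sigma_\theta .\tag{2}$$

*Proof:* See Sec. 6.2.

**Theorem 3.2 (adaptive result).**

1. For every $m$,
$$N_{\rm ad}\le C\,\frac{ns^2}{m^2}\log\frac f\epsilon+C\,\frac{n^2s\nu}{m^2}\Big(\frac1{\epsilon^2}+\log\frac ns\Big).$$
The term $\log(n/s)$ can be dropped if $n\nu\le s$.
2. For every $m$, $\;N_{\rm ad}\ge c\,\dfrac{n^2s\nu}{m^2\epsilon^2}$.
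3. If the problem is heavily compressed, then $N_{\rm ad}\ge c\,\dfrac{nr^2}{m^2}\log\dfrac f\epsilon$, even for $\nu=0$.

*Proof:* See Secs. 6.3, 7.4 and 7.3, respectively.

**Corollary 3.3.** Let $n\ge16$, $m\le n/8$, $f\ge4$ and $\epsilon\le\epsilon_0/8$. Suppose we require $(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma$, w.p. at least $2/3$, whenever $I\preceq\Sigma\preceq fI$. The optimal number of vectors is
$$\Theta\Big(\frac{n^3}{m^2}\big(\log f+\epsilon^{-2}\big)\Big)\ \text{ with adaptivity},\qquad\Theta\Big(\frac{n^3f^2}{m^2\epsilon^2}\Big)\ \text{ without it}.$$

*Proof:* See Sec. 7.5.

## 4 Discussion

**Comparing simple EVD and cluster-sensing.** Consider the heavily compressed case. For exactly low-rank data, the best non-adaptive error decays as $N^{-1/2}$ in the number of vectors $N$. The best adaptive error decays exponentially, with an exponent of order $Nm^2/(nr^2)$. A count of parameters would suggest that $(nr/m)\log(1/\epsilon)$ vectors suffice. Theorem 3.2 shows that a further factor of $r/m$ is necessary. In noise, adaptivity removes $f$ from the coefficient of $\epsilon^{-2}$. Even for constant $f$ and $\nu$, it improves that coefficient by a factor of $n/r$.

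**Comparison with other results.** Azizyan, Krishnamurthy and Singh [4] showed that random projections reduce the effective sample size by a factor of $m^2/n^2$. Their spectral norm bounds are sharp up to logarithms and measure error relative to the largest eigenvalue. Our non-adaptive upper bound is a logarithm-free version of this analysis. Our lower bound adds that the resulting $f^2$ is necessary for every non-adaptive design.

Saad-Falcon, Ancelin and Romberg [9] obtained the rate $n^2\lambda_1\lambda_2/((\lambda_1-\lambda_2)^2\epsilon^2)$ for $r=1$ and $m=2$. This agrees with Theorem 3.2, and we claim no novelty for the rate in that case. They also treat small relative gaps, which we do not. One could repeat a rank-one method $r$ times, but the deflation guarantees of [16, 17] would then give a cost polynomial in $f$.

## 5 Conclusions and Future Work

Under heavy compression, adaptive sensing replaces $f^2/\epsilon^2$ by $\log(f/\epsilon)$ for low-rank data, and no scheme does better. The upper bounds use Gaussianity of the data only through moment bounds in Lemma 2.1, so they extend to sub-Gaussian data.

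We leave three questions open. The first is whether the term $\log(n/s)$ is needed. The second is the dependence on small gaps, when $\nu$ is close to one. The third is how the logarithmic term disappears as $m$ passes $r$. Some restriction on $m$ is needed in part 3 of Theorem 3.2, since $r$ vectors suffice when $m=n$ and $\nu=0$.

---

# Supplementary Material

We use the following fact [18]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+x$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-x$ fails w.p. at most $e^{-x^2/2}$.

## 6 Proofs of the upper bounds

Every call to $\mathrm{Est}$ uses fresh data, so Lemma 2.1 applies conditionally on the past.

### 6.1 A relative $\sin\theta$ theorem

The next lemma is a relative perturbation bound in the spirit of [15]. It does not involve $\lambda_1$.

**Lemma 6.1.** Let $\Sigma\succeq0$ have $\lambda_r\ge7/8$ and $\lambda_{r+1}\le\nu\le1/2$. Suppose that (2) holds with $0<\theta\le1$ and $\eta\le1/16$. Then the top $r$ eigenvectors $\hat P$ of $\hat\Sigma$ satisfy $\mathrm{SE}(\hat P,P)\le6\eta\sqrt{\nu+\theta}$.

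*Proof.* Write $\hat\Sigma=\Sigma+\Sigma_\theta^{1/2}E\Sigma_\theta^{1/2}$ with $\|E\|\le\eta$, and let $\hat\Sigma\hat P=\hat P\hat\Lambda$. Since $\hat\Sigma\succeq(1-\eta)\Sigma-\eta\theta I$, we have $\hat\Lambda\succeq\frac34I$. Since $(1-\eta)\Sigma_\theta\preceq\hat\Sigma+\theta I$,
$$\|\Sigma_\theta^{1/2}\hat P\hat\Lambda^{-1}\|^2\le\tfrac{16}{15}\|(\hat\Lambda+I)\hat\Lambda^{-2}\|\le4 .$$
The eigenvector equation gives
$$P_\perp'\hat P=\Lambda_\perp P_\perp'\hat P\hat\Lambda^{-1}+P_\perp'\Sigma_\theta^{1/2}E\,\Sigma_\theta^{1/2}\hat P\hat\Lambda^{-1}.$$
Hence $\|P_\perp'\hat P\|\le\frac23\|P_\perp'\hat P\|+2\eta\sqrt{\nu+\theta}$. ∎

For the upper bound of Theorem 2.2, take
$$\hat\Sigma=f\cdot\mathrm{Est}\big(f^{-1/2}I,\ s+n\nu/f,\ \epsilon/(16f)\big).$$
Then $\|\hat\Sigma-\Sigma\|\le\epsilon/16$. Apply Lemma 6.1 with $\theta=1$ and $\eta=\epsilon/16$. The cost is given by (1).

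### 6.2 Proof of Theorem 3.1

Suppose that $\Sigma_\theta\preceq R_{k-1}$. Then $\operatorname{tr}(R_{k-1}^{-1}\Sigma)\le\tau$, and
$$D_k:=R_{k-1}^{-1/2}\Sigma_\theta R_{k-1}^{-1/2}\preceq I .$$
By Lemma 2.1, w.p. at least $1-e^{-C_*n}$, the matrix $M:=\hat D_k+I/16$ satisfies $D_k\preceq M\preceq D_k+I/8$. So its eigenvalues lie in $[0,9/8]$.

The matrix $\Pi:=\hat G_k\hat G_k'$ projects onto the eigenvectors of $M$ with eigenvalues above $1/2$. Therefore $M\preceq\Pi+I/2$ and $\Pi\preceq2M$. These give
$$D_k\preceq\Pi+\tfrac12I\preceq2D_k+\tfrac34I,\qquad\text{and so}\qquad\Sigma_\theta\preceq R_k\preceq2\Sigma_\theta+\tfrac34R_{k-1}.$$
By induction, $\Sigma_\theta\preceq R_\vartheta\preceq(8+(3/4)^\vartheta\kappa)\Sigma_\theta\preceq9\Sigma_\theta$. The last call gives $\pm(\hat\Sigma-\Sigma)\preceq(\eta/9)R\preceq\eta\Sigma_\theta$. The cost follows from (1). ∎

### 6.3 Proof of Theorem 3.2, part 1

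Whenever $\theta>0$ and $\theta\ge n\nu/s$, we have $\operatorname{tr}(\Sigma_\theta^{-1}\Sigma)\le r+n\nu/\theta\le2s$. All calls below use $\tau=2s$.

**Case 1: $n\nu\le s$.** Put $\theta=\max(n\nu/s,\epsilon^2)$, so that $\nu\le\theta\le1$. Run Algorithm 1 with $R_0=(f+\theta)I$, $\kappa=2f/\epsilon^2$ and $\eta=\epsilon/(16\sqrt\theta)$. Lemma 6.1 gives $\mathrm{SE}\le\epsilon$. The cost is at most
$$C\frac{ns^2}{m^2}\Big(\log\frac f\epsilon+\frac{n\nu}{s\epsilon^2}\Big).$$

**Case 2: $n\nu>s$.** Here $2s<n$. Put $\theta=n\nu/s>1$. Run Algorithm 1 with $R_0=(f+\theta)I$, $\kappa=f+1$ and $\eta=1$. Its output $R$ satisfies
$$\|R^{1/2}P_\perp\|^2\le18\theta,\qquad\|R^{1/2}P\Lambda^{-1/2}\|^2\le18\theta,\qquad\operatorname{tr}(R^{-1}\Sigma)\le2s .\tag{3}$$
We now run a noisy power method through this filter. Call an $n\times2s$ basis matrix *$\zeta$-good* if its range contains the columns of $P+P_\perp F$ for some $F$ with $\|F\|\le\zeta$.

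*Initialization.* Let $Q_0$ be a basis for the range of an $n\times2s$ standard Gaussian matrix $\Omega$. With probability at least $0.99$, we have $\|\Omega\|\le C\sqrt n$ and $\sigma_{\min}(P'\Omega)\ge c\sqrt s$. For large $s$, the second bound follows from [18]. For the finitely many other $s$, it holds because $P'\Omega$ has full rank almost surely. Taking $F=P_\perp'\Omega(P'\Omega)^\dagger$ shows that $Q_0$ is $\zeta_0$-good, with $\zeta_0=C_0\sqrt{n/s}$. Put $\zeta_j=(3/4)^j\zeta_0$.

*Iteration.* Suppose that $Q_j$ is $\zeta_j$-good. Since $\Sigma+I\preceq R\preceq9\theta(\Sigma+I)$, we may run Algorithm 1 on the data $Q_j'\ell_t$ with regularization level $1$, initial bound $Q_j'RQ_j$, $\kappa=9\theta$ and $\eta=1$. Let $\tilde R$ be its output and put $X=Q_j\tilde R^{-1/2}$. Then
$$\tfrac19I\preceq X'(\Sigma+I)X\preceq I .\tag{4}$$
For a small constant $c_0$, set
$$\Psi=\frac1{\sqrt2}\begin{bmatrix}X'\\R^{-1/2}\end{bmatrix},\qquad\eta_j=\frac{c_0\,\zeta_j}{(1+\zeta_j)\sqrt\theta},\qquad\hat D=\mathrm{Est}(\Psi,2s,\eta_j).$$
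By (3), (4) and $\Sigma\preceq R$, we have $D\preceq I$ and $\operatorname{tr}D\le2s$. Using the lower left block of $\hat D$, define
$$Y:=2R^{1/2}\hat D_{21}=\Sigma X+R^{1/2}E,\qquad E:=2(\hat D-D)_{21}.$$
Let $Q_{j+1}$ be an $n\times2s$ basis matrix whose range contains that of $Y$.

To analyze this step, choose $W$ with $XW=(P+P_\perp F)\Lambda^{-1/2}$ and $\|F\|\le\zeta_j$. Then $\|\Sigma^{1/2}XW\|^2\le1+\nu\zeta_j^2$. Also, (4) gives $\|W\|\le5(1+\zeta_j)$. Using (3) and $\|E\|\le2\eta_j$,
$$\|P_\perp'YW\|\le\nu\zeta_j+\sqrt{18\theta}\cdot2\eta_j\cdot5(1+\zeta_j)\le(\tfrac12+Cc_0)\zeta_j .$$
Next, $P'YW=\Lambda^{1/2}(I+\Delta)$, where $\Delta:=\Lambda^{-1/2}P'R^{1/2}EW$. We bound the mean and the fluctuation of $\Delta$ separately.

For unit vectors $a,b\in\mathbb R^r$, apply item 1 of Lemma 2.1 to $u=(0;R^{1/2}P\Lambda^{-1/2}a)$ and $v=(Wb;0)$. Here $u'Du=\frac12$ and $v'Dv\le\frac12(1+\nu\zeta_j^2)$. Since $\nu\zeta_0^2=C_0^2\theta$,
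$$\|\mathbb E\Delta\|\le\eta_j\sqrt{1+\nu\zeta_j^2}\le Cc_0 .$$
Apply item 2 with $k=\min(2s+j,2n)$, with $U$ spanning these vectors $u$, and with $V$ spanning the first $2s$ coordinates. This gives
$$\|\Delta-\mathbb E\Delta\|\le Cc_0\,\zeta_j\sqrt{(2s+j)/n}\le Cc_0 ,$$
where the last step uses $\zeta_j=(3/4)^jC_0\sqrt{n/s}$.

Fix $c_0$ so that $\|\Delta\|\le0.1$ and $\|P_\perp'YW\|\le0.6\zeta_j$. Then
$$YW(I+\Delta)^{-1}\Lambda^{-1/2}=P+P_\perp F^+,\qquad\|F^+\|\le\tfrac23\zeta_j .$$
Hence $Q_{j+1}$ is $\zeta_{j+1}$-good.

*Extraction.* Stop at the first $j$ with $\zeta:=\zeta_j\le\epsilon/10$, and put $Q=Q_j$. Then $\|(I-QQ')P\|\le\zeta$. Thus $\|P_\perp'QQ'P\|\le\zeta$ and $\sigma_{\min}^2(Q'P)\ge7/8$. It follows that $Q'\Sigma Q$ has $\lambda_r\ge7/8$ and $\lambda_{r+1}\le\nu$. Its top $r$ eigenpairs $(U,\tilde\Lambda)$ satisfy
$$U=Q'P\,T+Q'P_\perp\Lambda_\perp(P_\perp'QU)\tilde\Lambda^{-1},\qquad T:=\Lambda P'QU\tilde\Lambda^{-1}.$$
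The second summand has norm at most $\frac47\|P_\perp'QU\|\le\frac47$. So $\|T\|\le\frac{11}7\sqrt{8/7}<1.7$. Multiplying the identity by $P_\perp'Q$ gives
$$\|P_\perp'QU\|\le1.7\zeta+\tfrac47\|P_\perp'QU\| ,$$
and hence $\mathrm{SE}(QU,P)\le4\zeta\le0.4\epsilon$.

Finally, run Algorithm 1 on $Q'\ell_t$ with level $1$, initial bound $(f+1)I$, $\kappa=f+1$ and $\eta=\epsilon/16$. By Lemma 6.1, the top $r$ eigenvectors $\hat U$ of its output satisfy $\mathrm{SE}(\hat U,U)\le\epsilon/2$. Output $\hat P=Q\hat U$.

*Cost and probability.* The first and last runs cost at most $C(s/m)^2n(\log f+\epsilon^{-2})$. Iteration $j$ costs at most $C(s/m)^2n\theta(1+\zeta_j^{-2})$, because $\log(9\theta)\le C\theta$. The iterations therefore cost at most
$$C(s/m)^2\,n\theta\,\big(\log(n/s)+\epsilon^{-2}\big).$$
Substituting $\theta=n\nu/s>1$ gives the stated bound.

In both cases there are at most $Ce^{2n}$ calls to $\mathrm{Est}$. So the failure probability is at most $0.01+Ce^{2n}e^{-C_*n}+\sum_{j\ge0}e^{-C_*(2s+j)}$. This is below $1/3$ for large $C_*$. ∎

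## 7 Proofs of the lower bounds

### 7.1 Overall idea

We put a Gaussian prior on the subspace and track the Fisher information of the posterior. For low-rank data, the information in one measurement has no uniform bound. It is large when the measurement nearly annihilates the signal. However, a scheme can aim this well only if its posterior is already concentrated, and Hardy's inequality quantifies this. As a result, the expected log-determinant of the information grows by only $O(m^2/r^2)$ per vector.

A scheme could also spend all its effort on a few directions. We handle this by disclosing every direction that becomes well known, and by counting the disclosures.

### 7.2 Main lemmas – generalized form

We may assume that each $A_t$ is a basis matrix, since it can be replaced by a basis of an $m$-dimensional space containing its range.

**Lemma 7.1.** Let $(u,v)$, with $u\in\mathbb R^d$, have a smooth positive density $\pi$. Let $\mathcal A(v)\subset\mathbb R^d$ be an affine subspace of codimension at least $b\ge3$ that depends measurably on $v$. Then
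$$\mathbb E\big[\operatorname{dist}(u,\mathcal A(v))^{-2}\big]\le(b-2)^{-2}\,\mathbb E\|\nabla_u\log\pi\|^2 .$$
In particular, for $d\ge3$ and any fixed $\hat u$,
$$\mathbb P(\|u-\hat u\|^2\le\delta)\le\delta\,(d-2)^{-2}\,\mathbb E\|\nabla_u\log\pi\|^2 .\tag{5}$$

*Proof.* Hardy's inequality [19] states that, for $\psi\in H^1(\mathbb R^b)$ and $b\ge3$,
$$\int\frac{\psi^2}{\|x\|^2}\le\frac4{(b-2)^2}\int\|\nabla\psi\|^2 .$$
Fix $v$ and the component of $u$ parallel to $\mathcal A(v)$. Apply the inequality to $\psi=\sqrt\pi$ in the remaining coordinates, and integrate. Taking $\mathcal A=\{\hat u\}$ and using Markov's inequality gives (5). ∎

All our hard instances have the form
$$\Sigma=\Sigma_0+(Q_0+VZ)(Q_0+VZ)',\tag{6}$$
where only $Z\in\mathbb R^{q\times k}$ is unknown and $V$ is a basis matrix. For a measurement matrix $A$, put
$$W=V'A,\qquad X=Q_0'A+Z'W,\qquad K_0=A'\Sigma_0A .$$
Then $y\sim\mathcal N(0,K)$ with $K=K_0+X'X$. We will always have $K_0\succ0$.

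Call a density of $Z$ *regular* if it is proportional to a Gaussian density times finitely many such likelihoods. It is then smooth and positive, it has Gaussian tails, and its score $S=\nabla_Z\log\pi$ grows at most polynomially. For a block $Z_i$ of columns of $Z$, let $S_i$ be the matching block of $S$, and define the $q\times q$ matrix
$$J_i(\pi):=\mathbb E_\pi[S_iS_i'] .$$

**Lemma 7.2.** Let $Z\sim\pi$ with $\pi$ regular. Let $T=\nabla_Z\log p(y\mid Z)$, and let $\pi^+$ be the posterior given $y$. Then

1. $\mathbb E\,J_i(\pi^+)=J_i(\pi)+\mathbb E[T_iT_i']$;
2. $\mathbb E[T_iT_i']\preceq M:=(m+1)\,\mathbb E_\pi[WK^{-1}W']$;
3. $\mathbb E[\|T\|_F^2\mid Z]\le2\operatorname{tr}(K^{-1})\operatorname{tr}(K^{-1}X'X)$.

*Proof.* The score of $\pi^+$ is $S+T$, and $\mathbb E[T\mid Z]=0$. This gives item 1.

Write $y=K^{1/2}g$ with $g$ standard Gaussian. Differentiation gives
$$T=WK^{-1/2}(gg'-I)K^{-1/2}X'.$$
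Item 2 follows from $T_iT_i'\preceq TT'$, $X'X\preceq K$ and $\mathbb E(gg'-I)^2=(m+1)I$.

For $F_1,F_2\succeq0$,
$$\mathbb E\operatorname{tr}\big(F_1(gg'-I)F_2(gg'-I)\big)=\operatorname{tr}F_1\operatorname{tr}F_2+\operatorname{tr}(F_1F_2)\le2\operatorname{tr}F_1\operatorname{tr}F_2 .$$
Take $F_1=K^{-1/2}W'WK^{-1/2}$ and $F_2=K^{-1/2}X'XK^{-1/2}$. Since $W'W\preceq I$, item 3 follows. ∎

**Lemma 7.3.** In the same setting, let $Z=[Z_1,Z_2]$, where $Z_1$ has $r_1\ge m+2$ columns. For every positive definite $H\succeq J_1(\pi)$,
$$\operatorname{tr}(H^{-1}M)\le\beta:=\frac{m(m+1)}{(r_1-m-1)^2}.$$

*Proof.* Multiplying $A$ on the right by an orthogonal matrix does not change $M$. So assume that $W'H^{-1}W=\operatorname{diag}(d_1,\dots,d_m)$. Then
$$\operatorname{tr}(H^{-1}M)=(m+1)\sum_{j=1}^md_j\,\mathbb E_\pi(K^{-1})_{jj}.$$
Let $w_j$ be the $j$-th column of $W$. Let $x_j$ consist of the first $r_1$ entries of the $j$-th column of $X$. Thus $x_j$ equals $Z_1'w_j$ plus a constant vector. We have
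$$\frac1{(K^{-1})_{jj}}=\min_{a:\,a_j=1}a'Ka\ \ge\ \operatorname{dist}\big(x_j,\operatorname{span}\{x_i:i\ne j\}\big)^2 .$$

Fix $j$ with $d_j>0$ and put $h=H^{-1}w_j/d_j$. Then $h'w_j=1$, and $h'w_i=0$ for $i\ne j$. Use the linear coordinates $u=Z_1'w_j$ and $v=((I-hw_j')Z_1,\,Z_2)$, so that
$$Z_1=hu'+(I-hw_j')Z_1 .$$
The vectors $x_i$ with $i\ne j$ depend only on $v$. Their span has codimension at least $r_1-m+1$. Moreover, $\nabla_u\log\pi=S_1'h$, and
$$\mathbb E\|S_1'h\|^2=h'J_1h\le h'Hh=1/d_j .$$
Lemma 7.1 now gives $d_j\,\mathbb E_\pi(K^{-1})_{jj}\le(r_1-m-1)^{-2}$. Sum over $j$. ∎

**Lemma 7.4.** Let $\operatorname{range}(P)=\operatorname{range}\begin{bmatrix}I\\B\end{bmatrix}$ with $\|B\|\le1$. Let $\hat P_1$ be the top $r$ rows of $\hat P$, and $\hat P_2$ the rest. If $\mathrm{SE}(\hat P,P)\le\epsilon\le0.1$, then $\hat B:=\hat P_2\hat P_1^{-1}$ satisfies $\|\hat B-B\|\le4\epsilon$.

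*Proof.* Since $[-B,\ I]P=0$, we have $\|\hat P_2-B\hat P_1\|\le\sqrt2\epsilon$. For a unit vector $x$,
$$1\le\|\hat P_1x\|+\|\hat P_2x\|\le2\|\hat P_1x\|+\sqrt2\epsilon .$$
So $\sigma_{\min}(\hat P_1)\ge0.42$, and the claim follows. ∎

In the rest of this section, $p=n-r$, and $B$ has $p$ rows, at most $r$ columns, and iid $\mathcal N(0,1/(25p))$ entries. By [18], $\|B\|\le1$ w.p. at least $0.98$. Each instance below satisfies Assumption 1.1 on this event. So a valid scheme that uses $N$ vectors yields, by Lemma 7.4,
$$\mathbb P(\|\hat B-B\|\le4\epsilon)>0.65 .\tag{7}$$
We fix a seed for which (7) holds, which makes the scheme deterministic.

In the heavily compressed case, put $r_2=\lfloor r/4\rfloor$ and $r_1=r-r_2$. Then $r_2\ge r/6$, $r_1-m-3\ge r/8$ and $\beta\le15m^2/r^2$.

### 7.3 Proof of Theorem 3.2, part 3

*The instance.* Let $B=[B_1,B_2]$ have $r_1+r_2$ columns, and let $\Gamma=\operatorname{diag}(\sqrt{f/2}\,I_{r_1},\,I_{r_2})$. Take
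$$\Sigma=\begin{bmatrix}I\\B\end{bmatrix}\Gamma^2\begin{bmatrix}I\\B\end{bmatrix}' .$$
This has rank $r$. If $\|B\|\le1$, its nonzero eigenvalues lie in $[1,f]$.

We first replace $\Sigma$ by $\Sigma+\sigma I$. For a fixed basis matrix $A$, the determinant $\det(A'\Sigma A)$ is a polynomial in $B$. It is not identically zero, because $m\le r$ and the ranges of these matrices $\Sigma$ are dense among $r$-dimensional subspaces. By Fubini's theorem, all the $A_t'\Sigma A_t$ are therefore nonsingular for almost every $(B,y_1,\dots,y_N)$. So the joint law for $\sigma=0$ has a density, and the joint densities for $\sigma>0$ converge to it almost everywhere. By Scheffé's lemma, we can fix $\sigma>0$ for which the probability in (7) exceeds $0.6$.

We are now in the setting (6), with $\Sigma_0=\sigma I$, $Z=B\Gamma$ and $q=p$. The prior has
$$J_1=\mu I\ \text{ with }\ \mu=50pr_1/f,\qquad\operatorname{tr}J_2=25p^2r_2 .$$
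Put $L=\sqrt f/\epsilon$. Suppose, for a contradiction, that
$$N\beta\le\tfrac1{40}\,p\log L .\tag{8}$$

*Disclosures.* Consider an observer who sees all the $y_t$, and let $J_1,J_2$ refer to this observer's posterior. Before each measurement, and after the last one, we repeat the following step as long as $\lambda_{\max}(J_1)>40L\mu$.

Let $w$ be a top unit eigenvector of $J_1$, and let $U$ hold the other eigenvectors. Tell the observer $w'Z$, and replace $(Q_0,V,Z)$ by $(Q_0+Vww'Z,\ VU,\ U'Z)$.

This keeps the form (6) and lowers $q$ by one. The new posterior is a normalized slice of the old one. It is thus regular, with score $U'S$. Hence the conditional expectation of the new $J_i$ is $U'J_iU$. Each $A_t$ is a function of the observer's history, so Lemmas 7.2 and 7.3 apply conditionally. There are at most $N+p$ measurements and disclosures in all.

*Few directions are disclosed.* Define
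$$\varphi=\log\det\big(I+J_1/(40\mu)\big)\ge0 .$$
Initially $\varphi\le p/40$. For a measurement, use Lemma 7.2, the concavity and monotonicity of $\log\det$, and Lemma 7.3 with $H=40\mu I+J_1$. Conditionally on the past,
$$\mathbb E\varphi^+\le\log\det\Big(I+\frac{J_1+M}{40\mu}\Big)\le\varphi+\operatorname{tr}(H^{-1}M)\le\varphi+\beta .$$
For a disclosure, concavity gives
$$\mathbb E\varphi^+\le\log\det\Big(I+\frac{U'J_1U}{40\mu}\Big)\le\varphi-\log L .$$
Let $q$ now denote its final value. Summing over all steps,
$$\mathbb E[p-q]\,\log L\le p/40+N\beta .$$
By (8) and $\log L\ge1$, we get $\mathbb E[p-q]\le p/20$. Hence $\mathbb P(q<p/2)\le0.1$.

*Little is learned about the rest.* At every measurement, $J_1\preceq40L\mu I$. Lemma 7.3 with $H=40L\mu I$ gives $\operatorname{tr}M\le40L\mu\beta$. Disclosures do not increase $\mathbb E\operatorname{tr}J_2$. Thus, at the end,
$$\mathbb E\operatorname{tr}J_2\le25p^2r_2+40L\mu N\beta\le50p^2r\Big(1+\frac{L\log L}f\Big).$$

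The final $Z_2$ equals $\tilde V'B_2$ for a $p\times q$ basis matrix $\tilde V$ known to the observer. The observer also knows $\hat B$. The event in (7) implies $\|Z_2-\tilde V'\hat B_2\|_F^2\le16r\epsilon^2$. If $q\ge p/2$, then $qr_2-2\ge pr/20$, because $pr\ge64$. Apply (5) to the final posterior with $u=Z_2$, and average. This gives
$$0.6\le0.1+\frac{16r\epsilon^2}{(pr/20)^2}\,\mathbb E\operatorname{tr}J_2\le0.1+C\Big(\epsilon^2+\frac{\log L}L\Big).$$
Since $L\ge1/\epsilon$, this is false for $\epsilon\le\epsilon_0$. So (8) fails, and
$$N>\frac{p\log L}{40\beta}\ge c\,\frac{nr^2}{m^2}\log\frac f\epsilon .\qquad∎$$

### 7.4 Proof of Theorem 3.2, part 2, and of the lower bound in Theorem 2.2

Both proofs use $Z=B\in\mathbb R^{p\times k}$ with $pk\ge3$, and no disclosures. Suppose that $\mathbb E\|T\|_F^2\le\iota$ for every measurement. By Lemma 7.2, the score of the final posterior has $\mathbb E\|S\|_F^2\le25p^2k+N\iota$. Then (5), (7) and $pk-2\ge pk/3$ give
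$$0.65\le\frac{144\,k\epsilon^2}{(pk)^2}\,(25p^2k+N\iota),\qquad\text{and so}\qquad N\ge\frac{c\,p^2k}{\epsilon^2\iota}.\tag{9}$$

**Theorem 3.2, part 2.** We may assume $\nu>0$. Take $k=r$ and
$$\Sigma=\nu I+\begin{bmatrix}I\\B\end{bmatrix}\begin{bmatrix}I\\B\end{bmatrix}' .$$
For every $A$, we have $\operatorname{tr}K^{-1}\le m/\nu$ and $\operatorname{tr}(K^{-1}X'X)\le\min(m,r)$. By Lemma 7.2, we can take $\iota=2m\min(m,r)/\nu$. Since $r/(m\min(m,r))=s/m^2$, (9) gives the claim. ∎

**Theorem 2.2.** Now the $A_t$ are fixed. Let $O=[O_1,O_2,O_3]$ be a Haar orthogonal matrix, independent of $B$, with blocks of $r_1$, $r_2$ and $p$ columns. Take $k=r_2$ and
$$\Sigma=\nu I+\tfrac f2O_1O_1'+QQ',\qquad Q=O_2+O_3B .$$
In the basis $O$, the principal subspace has the form in Lemma 7.4, with $[0,B]$ in place of $B$. The matrix $K_0=\nu I+\frac f2A'O_1O_1'A$ is positive definite almost surely. We apply the argument for (9) given $O$, and then average over $O$.

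Given $O_1$, rotational invariance yields
$$\mathbb E[QQ'\mid O_1]=\frac{r_2+\mathbb E\|B\|_F^2}{n-r_1}\,(I-O_1O_1')\preceq\frac{2r}nI .$$
Since $K\succeq K_0$ and $X'X=A'QQ'A$, Lemma 7.2 gives
$$\mathbb E\|T\|_F^2\le\frac{4r}n\,\mathbb E(\operatorname{tr}K_0^{-1})^2 .$$

If $\nu>0$, then $\operatorname{tr}K_0^{-1}\le m/\nu$. For a second bound, consider the reciprocal of the $j$-th diagonal entry of $(A'O_1O_1'A)^{-1}$. It is the squared length of the projection of the column $a_j$ onto $\operatorname{range}(O_1)\cap\{a_i:i\ne j\}^\perp$. This is a uniformly random subspace of dimension $r_1-m+1$, inside a space of dimension $n-m+1$ that contains $a_j$. So the reciprocal has the law $\mathrm{Beta}(\frac{r_1-m+1}2,\frac{n-r_1}2)$, and the entry has second moment
$$\frac{(n-m-1)(n-m-3)}{(r_1-m-1)(r_1-m-3)}\le\frac{64n^2}{r^2}.$$
Hence $\mathbb E(\operatorname{tr}K_0^{-1})^2\le Cm^2n^2/(rf)^2$. We can therefore take $\iota=Crnm^2/\max(rf,n\nu)^2$, and (9) gives the claim. ∎

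### 7.5 Proof of Corollary 3.3

For the adaptive upper bound, run Algorithm 1 with $\theta=1$, $R_0=(f+1)I$, $\kappa=f+1$, $\tau=n$ and $\eta=\epsilon/2$. Then use (2) and $\Sigma_1\preceq2\Sigma$. For the non-adaptive upper bound, use $f\cdot\mathrm{Est}(f^{-1/2}I,n,\epsilon/f)$.

For the lower bounds, let $\Sigma$ satisfy Assumption 1.1 with $r=\lfloor n/2\rfloor$, with $\nu=1/2$, and with $f-1$ in place of $f$. This problem is heavily compressed. By adding $A_t'g_t$ to $y_t$, with $g_t\sim\mathcal N(0,I)$, we can simulate data with covariance $\Sigma+I$. This matrix lies between $I$ and $fI$.

Subtracting $I$ from the output of a covariance scheme gives (2) with $\theta=1$ and $\eta=\epsilon$. Lemma 6.1 then gives $\mathrm{SE}\le8\epsilon$. The reduction preserves non-adaptivity. Both lower bounds now follow from Theorems 2.2 and 3.2. ∎

## 8 Proof of the concentration lemma, Lemma 2.1

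Drop the index $t$. Let $\chi$ be the indicator in the definition of $\mathrm{Est}$, and let $\Xi$ be one summand. If $z=0$, then $\Xi=0$. Otherwise put $\xi=\Phi'z/\|z\|$, which is $\mathcal N(0,I_m)$ and independent of $z$. Then
$$y=\|z\|\,\xi,\qquad\Phi y=\|\xi\|^2z+\|y\|\,g,\tag{10}$$
where $g\sim\mathcal N(0,\,I-zz'/\|z\|^2)$ given $(z,\xi)$. For the data, we use only $\|u'z\|_{L^j}\le C\sqrt{j\,u'Du}$ and its consequence $\big\|\,\|z\|^2\big\|_{L^j}\le Cj\tau$.

*Proof of item 1.* By (10),
$$\mathbb E[\Xi\mid z,\xi]=\chi\,\omega\,zz',\qquad\omega:=\frac{\|\xi\|^4-\|\xi\|^2}{m(m+1)} .$$
Here $\mathbb E\omega=1$ and $\mathbb E\omega^2\le C$. So $\mathbb E\hat D-D=-\mathbb E[(1-\chi)\,\omega\,zz']$. Markov's inequality for $\|y\|^4$ gives $\mathbb P(\chi=0)^{1/2}\le C\eta/C_1$. By Cauchy–Schwarz,
$$|u'(\mathbb E\hat D-D)v|\le\frac{C\eta}{C_1}\sqrt{u'Du\cdot v'Dv}.$$
Fix $C_1$ large enough.

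*Proof of item 2.* Put $\rho=\tau/m\ge1$. For unit vectors $u,v$,
$$|u'\Xi v|\le\frac{\chi}{m^2}\big((u'\Phi y)^2+(v'\Phi y)^2+\|y\|^2\big),\qquad(u'\Phi y)^2\le2\|\xi\|^4(u'z)^2+2\|y\|^2(u'g)^2 .$$
Bounding $\chi$ by one gives $\|u'\Xi v\|_{L^4}\le C\rho$.

For higher moments we use the truncation. When $\chi=1$, we have $\|y\|^2\le C_1m\tau/\eta$. Since $\|\xi\|^2(u'z)^2\le\|y\|^2$,
$$\|\xi\|^4(u'z)^2\le16m^2(u'z)^2+\|y\|^2\,\|\xi\|^2\,\mathbf 1\{\|\xi\|^2>4m\}.$$
Also, $\mathbb P(\|\xi\|^2>a)\le e^{-a/8}$ for $a\ge4m$. Together these give $\|u'\Xi v\|_{L^j}\le Cj\rho/\eta$ for all $j\ge1$.

Let $x=u'(\Xi-\mathbb E\Xi)v$. Then $\mathbb Ex^2\le C\rho^2$. For $j\ge3$, Cauchy–Schwarz gives
$$\mathbb E|x|^j\le\|x\|_{L^4}^2\,\|x\|_{L^{2j-4}}^{j-2}\le j!\;C\rho^2\,(C\rho/\eta)^{j-2}.$$
Under this moment condition, Bernstein's inequality [20, Theorem 2.10] gives
$$\mathbb P\big(|u'(\hat D-\mathbb E\hat D)v|>a\big)\le2\exp\big(-c\,\alpha\min(a^2/\rho^2,\ a\eta/\rho)\big).$$
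Take $a=\frac\eta4\sqrt{k/(2n)}$. Since $a\le\eta\rho$, the minimum equals $a^2/\rho^2$. By (1), the probability is at most $2e^{-C'k}$, where $C'$ can be made as large as we like.

Finally, take $1/4$-nets of the unit spheres of $\operatorname{range}(U)$ and $\operatorname{range}(V)$, each of size at most $9^k$. The norm in item 2 is at most twice the maximum over these nets. A union bound proves item 2.

The last claim of the lemma follows from item 1 and from item 2 with $U=V=I$ and $k=2n$. ∎
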